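\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\newcommand{\HC}{\mathcal A_C}
\newcommand{\HT}{\mathcal A_\Theta}
\newcommand{\Hreg}{\mathcal A_{\mathrm{reg}}}
\newcommand{\Hmult}{\mathcal A_{\mathrm{mult}}}
\renewcommand{\P}{\mathrm P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Intensity estimation for stationary determinantal point processes with arbitrarily located outliers}
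\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many points can be added to a stationary determinantal point process before its intensity $\lambda$ can no longer be estimated. The added points form an arbitrary unknown configuration, chosen independently of the process. We show that $\lambda$ and the kernel $C$ can be estimated consistently as long as the density of outliers stays below $\tau(C)=\int(2\F(C)-1)_+$. For projection kernels, such as the sine kernel, this is sharp: consistency breaks down when the outliers make up one half of the observed points. Below the density $k\tau(C)$, we construct a list of $k$ estimates, one of which is consistent. In regular parametric models it converges at the rate $|W|^{-1/(2k)}$, where $W$ is the observation window. When the intensity is a free multiplicative parameter, this rate cannot be improved once the density of outliers may exceed $(k-1)\lambda$.
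\end{abstract}

\section{Introduction}

Many spatial point patterns are more regular than a Poisson sample. Determinantal point processes (DPPs), which go back to \citet{macchi}, have become standard models for such data since the work of \citet{lmr}. The first quantity to be estimated in a stationary model is its intensity $\lambda$. The usual estimator divides the number of observed points by the volume of the window, and so it counts every spurious point as a real one.

\citet{bc} studied a robust alternative for stationary DPPs, the median of jittered cell counts proposed by \citet{coeurjolly}. Their simulations show that it resists extra points confined to a few small areas, and that it fails when they are spread over the window. They concluded that such outliers call for a different method. For a Poisson process no method can work, since adding an independent Poisson process just produces a Poisson process with a larger intensity. For a DPP the answer is less clear. \emph{Can $\lambda$ be estimated consistently when a positive proportion of the points are outliers whose locations follow no model at all? If so, how large can this proportion be?}

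The closest earlier result is due to \citet{qiu}. He proved that the superposition of a DPP and an independent Poisson process determines the laws of both. His argument, which is our starting point, is that the zeros of the generating functional must all come from the DPP. It extends to noise with finite exponential moments of all orders and a generating functional that never vanishes. It does not cover outliers that have zeros of their own, such as a lattice or a second DPP, and it provides no estimator. Inference for superpositions with a specified noise model is studied by \citet{redenbach} and \citet{beraha}. \citet{baraud} estimates a DPP from independent replicates, a small fraction of which may be corrupted. In our setting, every part of a single realization may be corrupted. For random vectors, deconvolution with an unknown noise distribution has been achieved by other analytic arguments by \citet{gassiat}.

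Our results are expressed through the quantity
\begin{equation}\label{eq:tau}
\tau(C)=\int_{\R^d}\big(2\F(C)(\xi)-1\big)_+\,\dd\xi ,
\end{equation}
where $\F(C)$ is the Fourier transform of the kernel. It equals $\lambda$ for projection kernels. We make three contributions. First, we prove that outliers need an intensity of at least $\tau(C_1)+\dots+\tau(C_k)$ to make the data compatible with $k$ false kernels $C_1,\dots,C_k$. Second, we construct an estimator that is consistent uniformly over all configurations of outliers whose density stays below $\tau(C)$. For heavier contamination we return a short list of candidates, as in the list-decodable learning of \citet{balcan} and \citet{charikar}. Third, we prove lower bounds. For projection kernels, the critical proportion of outliers for a list of length $k$ is exactly $k/(k+1)$. For nearly projection kernels, the minimax rate passes through the values $|W|^{-1/2},|W|^{-1/4},|W|^{-1/6},\dots$ as the contamination grows.

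Section~\ref{sec:dpp} gives the background on DPPs and the identifiability result. Section~\ref{sec:est} defines the estimators and states the upper and lower bounds. Examples are given in Section~\ref{sec:ex}. The longer proofs are gathered in the Appendix.

\section{Stationary determinantal point processes and superpositions}\label{sec:dpp}

\subsection{Background and definitions}

A configuration is a locally finite collection of points of $\R^d$, with multiple points allowed. We write $\bx+\by$ for the superposition of two configurations and $N(\bx\cap S)$ for the number of points of $\bx$ in $S$. The Fourier transform is $\F(C)(\xi)=\int C(x)e^{-2i\pi x\cdot\xi}\dd x$, extended to $L^2(\R^d)$. By a kernel we always mean a function satisfying the following assumption.

\medskip
\noindent\textbf{Assumption $\HC$.} The function $C\in L^2(\R^d)$ is real, even and continuous, $C(0)>0$ and $0\le\F(C)\le1$.
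\medskip

For such a function there is a stationary point process, denoted by $DPP(C)$, with product densities $\det[C(x_i-x_j)]$; see \citet{lmr}. Its intensity is $\lambda(C)=C(0)=\int\F(C)$. The asymptotic variance of the usual intensity estimator is $\sigma^2=\lambda-\int C^2$. Since $b(2b-1)\le(2b-1)_+\le b^2$ on $[0,1]$, Parseval's identity gives
\[
\lambda-2\sigma^2\le\tau(C)\le\lambda-\sigma^2 .
\]
Hence $\tau(C)=\lambda(C)$ if and only if $\F(C)$ is an indicator function. We then call $C$ a projection kernel. These are the kernels of the hyperuniform DPPs.

\subsection{A concentration property}

We need no mixing or decay condition. The following inequality is used instead.

\begin{proposition}[{\citealp[Theorem~3.5]{pp}}]\label{prop:pp}
Let $\bX$ be a DPP with a Hermitian kernel, not necessarily stationary, with a finite mean number of points $\nu$. Let $f$ be a real function of finite configurations that changes by at most $\kappa$ when one point is added. Then, for $a>0$,
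\[
\P\big(|f(\bX)-\E f(\bX)|\ge\kappa a\big)\le5\exp\Big(-\frac{a^2}{16(a+2\nu)}\Big).
\]
\end{proposition}

For $a=s\sqrt{1+\nu}$ we have $a^2/(a+2\nu)\ge s^2/(s+2)\ge s-2$. Integrating the tail bound therefore yields
\begin{equation}\label{eq:exp}
\E\exp\Big(\frac{|f(\bX)-\E f(\bX)|}{32\,\kappa\sqrt{1+\nu}}\Big)\le1+5e^{1/8}<7 .
\end{equation}

\subsection{On the zeros of the generating function}

For $r>0$, let $\mathcal H_r$ be the set of continuous functions $h:[0,r]^d\to(0,1)$, with the uniform topology. When $h$ is evaluated at the points of a configuration, we set $h=0$ outside $[0,r)^d$. For a point process $\bZ$, let
\[
G_\bZ(h;z)=\E\prod_{x\in\bZ}\big(1-h(x)+zh(x)\big),\qquad |z|\le1 .
\]
This is the probability generating function of the number of points left when each point $x$ is kept independently with probability $h(x)$. It is multiplicative under independent superposition.

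For a continuous function $D$ on $\R^d$, let $D[h]$ be the operator on $L^2([0,r]^d)$ with integral kernel $\sqrt{h(x)}D(x-y)\sqrt{h(y)}$. If $C$ is a kernel, then $C[h]$ is trace class, with eigenvalues $1>\beta_1(C,h)\ge\beta_2(C,h)\ge\dots\ge0$. Thinning $DPP(C)$ by $h$ gives the DPP associated with $C[h]$. Its number of points is a sum of independent Bernoulli variables with parameters $\beta_j(C,h)$ \citep{hkpv}. The generating function of $DPP(C)$ is thus
\begin{equation}\label{eq:G}
G_C(h;z)=\det\big(I-(1-z)C[h]\big)=\prod_{j\ge1}\big(1-\beta_j(C,h)+z\beta_j(C,h)\big).
\end{equation}
Put $\zeta(\beta)=1-1/\beta$, and call an eigenvalue \emph{large} if it exceeds $1/2$. The zeros of \eqref{eq:G} in the open unit disc are the numbers $\zeta(\beta)\in(-1,0)$, where $\beta$ runs over the large eigenvalues.

Independent outliers cannot remove these zeros, but they can create others. The next proposition bounds the number of outliers needed to do so. It is a form of the classical boundary Schwarz lemma.

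\begin{proposition}\label{prop:blaschke}
Let $g$ be the generating function of a random variable $V$ with values in $\{0,1,\dots\}$, and let $b_1,\dots,b_q\in(1/2,1)$. If $g$ vanishes at $\zeta(b_1),\dots,\zeta(b_q)$, counted with multiplicity, then $\E V\ge\sum_{j}(2b_j-1)$.
\end{proposition}

\begin{proof}
Let $\zeta_j=\zeta(b_j)$ and $B(z)=\prod_j(z-\zeta_j)/(1-\zeta_jz)$. The function $g/B$ is holomorphic in the disc, continuous on its closure, and bounded by $1$ on the unit circle. Hence $g(s)\le B(s)$ for $0<s<1$. Since $g(1)=B(1)=1$,
\[
\E V=\lim_{s\uparrow1}\frac{1-g(s)}{1-s}\ge B'(1)=\sum_j\frac{1+\zeta_j}{1-\zeta_j}=\sum_j(2b_j-1).\qedhere
\]
\end{proof}

To apply this bound, we must know that a false kernel does not share its zeros with the true one. The following proposition is the main technical step. It shows that, for a suitable weight $h$, distinct kernels have no common zero in the disc, however close they are. It also shows that a perturbation of a kernel moves every one of these zeros at first order.

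\begin{proposition}\label{prop:generic}
Let $C_1,\dots,C_q$ be distinct kernels and let $\eps>0$. Let $\mathcal D$ be a finite set of real, even, continuous functions on $\R^d$, none of them identically zero. For all sufficiently large $r$, there is a nonempty open set of weights $h\in\mathcal H_r$ with the following properties.
\begin{itemize}
\item[(i)] For every $i$, $\sum_j(2\beta_j(C_i,h)-1)_+\ge(\tau(C_i)-\eps)r^d$.
\item[(ii)] The large eigenvalues of $C_1[h],\dots,C_q[h]$ are simple, and no two of these operators have a large eigenvalue in common.
\item[(iii)] If $\phi$ is an eigenfunction of some $C_i[h]$ for a large eigenvalue, then $\langle\phi,D[h]\phi\rangle\ne0$ for all $D\in\mathcal D$.
\end{itemize}
\end{proposition}

\subsection{Identifiability}

For a point process $\bY$, not necessarily stationary, we define
\[
\underline\lambda(\bY)=\liminf_{r\to\infty}r^{-d}\E N(\bY\cap[0,r)^d).
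\]

\begin{theorem}\label{thm:ident}
Let $C_0,\dots,C_k$ be distinct kernels. For each $i$, let $\bX_i\sim DPP(C_i)$ and let $\bY_i$ be any point process independent of $\bX_i$. If the processes $\bX_i+\bY_i$, $0\le i\le k$, all have the same distribution, then
\[
\underline\lambda(\bY_0)\ge\tau(C_1)+\dots+\tau(C_k).
\]
\end{theorem}

\begin{proof}
Fix $\eps>0$. For large $r$, take $h$ as in Proposition~\ref{prop:generic} for the kernels $C_0,\dots,C_k$. We have
\[
G_{C_0}(h;z)\,G_{\bY_0}(h;z)=G_{C_i}(h;z)\,G_{\bY_i}(h;z),\qquad|z|\le1 .
\]
Let $\beta$ be a large eigenvalue of $C_i[h]$ with $i\ge1$. The right-hand side vanishes at $\zeta(\beta)$, whereas $G_{C_0}(h;\cdot)$ does not, by (ii). So $G_{\bY_0}(h;\cdot)$ vanishes at all these points, and they are distinct. Proposition~\ref{prop:blaschke} and (i) give
\[
\E N(\bY_0\cap[0,r)^d)\ge\E\sum_{y\in\bY_0}h(y)\ge r^d\sum_{i=1}^k(\tau(C_i)-\eps).\qedhere
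\]
\end{proof}

For projection kernels equality is attained: take the $\bX_i$ independent and $\bY_i=\sum_{l\ne i}\bX_l$.

\begin{corollary}\label{cor:ident}
Let $\bZ$ be a point process and $k\ge1$. There are at most $k$ kernels $C$ such that $\bZ$ is distributed as an independent superposition $\bX+\bY$ with $\bX\sim DPP(C)$ and $\underline\lambda(\bY)<k\tau(C)$.
\end{corollary}

\begin{proof}
If there were $k+1$ such kernels, we would contradict Theorem~\ref{thm:ident} by taking for $C_0$ one with the smallest value of $\tau$.
\end{proof}

\section{Estimators of $\lambda$}\label{sec:est}

We observe $\bZ=(\bX\cap W_n)+\by$ on $W_n=[0,n)^d$. Here $\bX\sim DPP(C_\theta)$ for an unknown $\theta\in\Theta$, and $\by$ is an unknown deterministic configuration. The law of $\bZ$ is denoted by $\P_{\theta,\by}$. We write $\mathcal Y_n(\mu)$ for the set of all configurations in $W_n$ with at most $\mu|W_n|$ points, which is empty if $\mu<0$. Our bounds are uniform in $\by$. By conditioning, they also apply to random outliers independent of $\bX$.

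The model may be infinite-dimensional. Consistency only requires compactness.

\medskip
\noindent\textbf{Assumption $\HT$.} The set $\Theta$ is a compact metric space, whose distance is written $|\theta-\theta'|$. Each $C_\theta$ satisfies $\HC$, and $\theta\mapsto\F(C_\theta)$ is injective and continuous into $L^1(\R^d)$.
\medskip

Under $\HT$, the quantities $\lambda(C_\theta)$ and $\tau(C_\theta)$ are continuous in $\theta$. So is $C_\theta[h]$ in trace norm. Indeed, Fourier inversion writes $C[h]-C'[h]$ as an integral of rank one operators, which bounds its trace norm by $r^d\|\F(C)-\F(C')\|_{L^1}$. Rates of convergence are obtained for regular parametric models.

\medskip
\noindent\textbf{Assumption $\Hreg$.} The set $\Theta$ lies in a Euclidean space, and $(C_\theta)$ extends to a family of real even functions indexed by an open neighbourhood of $\Theta$. The functions $C_\theta(x)$ and $\nabla_\theta C_\theta(x)$ are jointly continuous in $(\theta,x)$. For $\theta\in\Theta$ and $v\neq0$, the function $v\cdot\nabla_\theta C_\theta$ is not identically zero.

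\subsection{Zero-based estimator of $\lambda$}

Fix integers $r_m\ge1$ and weights $h_m\in\mathcal H_{r_m}$, $m\ge1$, such that $\{h_m:r_m=r\}$ is dense in $\mathcal H_r$ for every integer $r\ge1$. Let $\mathcal M_n=\{m\le n:r_m\le n\}$. For $m\in\mathcal M_n$, the window contains the disjoint cells $v+[0,r_m)^d$, where $v$ runs over
\[
\mathcal K_{n,m}=r_m\{0,\dots,\lfloor n/r_m\rfloor-1\}^d .
\]
The empirical generating function of a configuration $\bx$ is the average over these cells,
\[
\widehat G_{n,m}(z;\bx)=\frac1{|\mathcal K_{n,m}|}\sum_{v\in\mathcal K_{n,m}}\ \prod_{x\in\bx}\big(1-h_m(x-v)+zh_m(x-v)\big).
\]
By stationarity of $\bX$,
\begin{equation}\label{eq:unbiased}
\E_{\theta,\by}\widehat G_{n,m}(z;\bZ)=G_{C_\theta}(h_m;z)\,\widehat G_{n,m}(z;\by).
\end{equation}
Each zero of $G_{C_\theta}(h_m;\cdot)$ therefore gives an estimating equation that is exactly unbiased, whatever $\by$ may be. Let $\mathcal Z_m(\theta)$ be the finite set of these zeros in the open unit disc, and let $w_m=2^{-m}r_m^{-d}$. We define the contrast
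\[
M_n(\theta)=\max_{m\in\mathcal M_n}\ \max_{z\in\mathcal Z_m(\theta)}\ w_m(1-|z|)\,\big|\widehat G_{n,m}(z;\bZ)\big|,
\]
with $\max\emptyset=0$. The factor $1-|z|$ makes $M_n$ continuous on $\Theta$.

False parameters may also have a small contrast, but by the argument of Theorem~\ref{thm:ident} this costs more outliers when their value of $\tau$ is larger. We thus rank the candidates by $\tau$. Given a threshold $t>0$ and a resolution $\delta>0$, let $\Theta_n=\{\theta:M_n(\theta)\le t\}$, and choose successively
\begin{equation}\label{eq:est}
\widehat\theta_n^{(i)}\in\arg\max\big\{\tau(C_\theta):\ \theta\in\Theta_n,\ |\theta-\widehat\theta_n^{(l)}|\ge\delta\ \text{ for all }l<i\big\},\qquad i=1,2,\dots
\end{equation}
The constraint sets are compact and we take measurable selections. If a constraint set is empty, we return a fixed element of $\Theta$. The intensity estimates are $\widehat\lambda_n^{(i)}=C_{\widehat\theta_n^{(i)}}(0)$. The first one does not depend on $\delta$, and we call it the zero-based estimator of $\lambda$.

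\begin{theorem}\label{thm:upper}
Assume $\HT$. Let $k\ge1$, $\eta>0$ and $\mu(\theta)=k\tau(C_\theta)-\eta$. There is a constant $c$, depending only on the model, such that
\begin{equation}\label{eq:upper}
\sup_{\theta\in\Theta}\ \sup_{\by\in\mathcal Y_n(\mu(\theta))}\P_{\theta,\by}\Big(\min_{i\le k}|\widehat\theta_n^{(i)}-\theta|\ge\delta\Big)\le\frac{c}{t\sqrt{|W_n|}}
\end{equation}
in each of the following situations.
\begin{itemize}
\item[(a)] The resolution $\delta>0$ is arbitrary, $t\le t_0$ and $n\ge n_0$, where $t_0>0$ and $n_0$ may depend on $\delta$.
\item[(b)] Assumption $\Hreg$ holds, $\delta\le1$, $t\le c_1\delta^k$ and $n\ge n_0$, where $c_1>0$ and $n_0$ do not depend on $\delta$.
\end{itemize}
The constants $t_0$, $c_1$ and $n_0$ may depend on the model, on $(h_m)$, on $k$ and on $\eta$.
\end{theorem}

Take $k=1$ and $t=t_n\to0$ with $t_n\sqrt{|W_n|}\to\infty$. By (a), the zero-based estimator is consistent, uniformly over all outliers of density at most $\tau(C_\theta)-\eta$. It does not use the value of $\eta$. For general $k$, letting $\delta$ tend to zero slowly enough gives a uniformly consistent list.

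Under $\Hreg$, take $\delta=b|W_n|^{-1/(2k)}$ and $t=c_1\delta^k$. The right-hand side of \eqref{eq:upper} becomes $c/(c_1b^k)$, so the rate of convergence is $|W_n|^{-1/(2k)}$. The same rate holds for $\lambda$, which is a Lipschitz function of $\theta$. In particular, the parametric rate is retained at every density below $\tau(C_\theta)$.

\subsection{Lower bounds}

For $J\ge1$, $\delta>0$ and a function $\mu$ on $\Theta$, define the minimax risk
\[
\mathcal R_n(J,\delta,\mu)=\inf_{\widetilde\lambda_1,\dots,\widetilde\lambda_J}\ \sup_{\theta\in\Theta}\ \sup_{\by\in\mathcal Y_n(\mu(\theta))}\P_{\theta,\by}\Big(\min_{i\le J}|\widetilde\lambda_i-\lambda(C_\theta)|\ge\delta\Big),
\]
where the infimum runs over all lists of $J$ estimators. The lower bound on the rate concerns models in which the intensity is a free multiplicative parameter, as it is in the usual parametric families.

\medskip
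\noindent\textbf{Assumption $\Hmult$.} For some kernel $C$ and some $a_0>1$, the model contains $aC$ for all $a\in[1,a_0]$.

\begin{theorem}\label{thm:lower}
Assume $\HT$, and let $k\ge1$ and $\eta>0$.
\begin{itemize}
\item[(a)] Suppose that $\lambda(C_\theta)$ takes infinitely many values, and let $\mu(\theta)=k\lambda(C_\theta)+\eta$. Then $\liminf_n\mathcal R_n(k,\delta,\mu)\ge1/(k+1)$ for some $\delta>0$.
\item[(b)] Suppose that $\Hmult$ holds, and let $\mu(\theta)=(k-1)\lambda(C_\theta)+\eta$. If $\delta_n|W_n|^{1/(2k)}\to0$, then $\mathcal R_n(J,\delta_n,\mu)\to1$ for every fixed $J$.
\end{itemize}
\end{theorem}

Part (a) is a symmetry argument. Part (b) rests on the next proposition. The first $k-1$ power sums of the numbers $\cos(\omega+2\pi j/k)$, $0\le j<k$, do not depend on $\omega$. Matching moments in this way is the standard route to lower bounds for finite mixtures \citep{hk,wy}. Here we need a bound for superpositions, observed through one dependent realization, with the right dependence on the volume.

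\begin{proposition}\label{prop:tv}
Let $C$ be a kernel with $\F(C)\le\gamma<1$, and put $\eps_0=(1-\gamma)/4$. For $0\le\eps\le\eps_0$ and $\omega\in\R$, let $P_{\eps,\omega}$ be the law on $W_n$ of the superposition of $k$ independent DPPs with kernels
\[
\big(1+\eps\cos(\omega+2\pi j/k)\big)\,C,\qquad j=0,\dots,k-1 .
\]
Then the total variation distance satisfies
\[
d_{\mathrm{TV}}(P_{\eps,\omega},P_{\eps,0})\le384\,(\eps/\eps_0)^k\sqrt{1+2k\lambda(C)|W_n|}.
\]
\end{proposition}

Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows, because $\lambda(C_\theta)$ is bounded away from zero on $\Theta$.

\begin{corollary}\label{cor:stairs}
Assume $\HT$ and that $\lambda(C_\theta)$ takes infinitely many values. Allow all outliers of density at most $\alpha\lambda(C_\theta)$, where $\alpha>0$.
\begin{itemize}
\item[(a)] If all the $C_\theta$ are projection kernels, a uniformly consistent list of $k$ estimators of $\lambda$ exists when $\alpha<k$, and does not exist when $\alpha>k$.
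\item[(b)] Suppose that $\Hreg$ and $\Hmult$ hold and that
\[
k-1<\alpha<k\min_{\theta\in\Theta}\frac{\tau(C_\theta)}{\lambda(C_\theta)} .
\]
Then the shortest uniformly consistent list has length $k$, and the minimax rate for lists of any fixed length $J\ge k$ is $|W_n|^{-1/(2k)}$.
\end{itemize}
\end{corollary}

\section{Examples}\label{sec:ex}

\emph{The most repulsive DPP.} Let $\F(C)=\1_B$, where $B$ is the centred ball of volume $\lambda$. This is the most repulsive stationary DPP in the sense of \citet{bl}, and it is the sine process when $d=1$. If $\lambda$ ranges over a compact interval of $(0,\infty)$, then $\HT$ and $\Hreg$ hold. The intensity can thus be estimated at the rate $|W_n|^{-1/2}$ when $49\%$ of the observed points are arbitrary outliers. It cannot be estimated consistently when $51\%$ are. The same threshold for consistency holds in the nonparametric model $\F(C)=\1_\Omega$, where $\Omega$ is any symmetric subset of a fixed ball with perimeter bounded above and volume bounded below. Indeed, this family is compact in $L^1$.

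\medskip
\emph{Added and missing points.} Suppose that each point of this process is first deleted independently with an unknown probability $p\in[0,p_0]$, where $0<p_0<1/2$. The kernel becomes $C_\theta$, with $\theta=(\lambda,p)$ and $\F(C_\theta)=(1-p)\1_B$. Its two partial derivatives are, up to nonzero factors, the Fourier transforms of the uniform measures on $\partial B$ and on $B$. They are linearly independent, so $\Hreg$ holds. Moreover $\tau(C_\theta)=(1-2p)\lambda$. Hence both $\lambda$ and $p$ can be estimated at the parametric rate whenever
\[
\text{density of added points}\ +\ 2\times\text{density of deleted points}\ \le\ \lambda-\eta .
\]
This model also satisfies $\Hmult$, and the minimum in Corollary~\ref{cor:stairs}(b) equals $(1-2p_0)/(1-p_0)$. For every non-integer $\alpha>0$ and all small enough $p_0$, the optimal list length is therefore $\lceil\alpha\rceil$ and the minimax rate is $|W_n|^{-1/(2\lceil\alpha\rceil)}$.

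\medskip
\emph{Less repulsive models.} For the planar Gaussian kernel $C(x)=\lambda e^{-\|x\|^2/a^2}$, put $\gamma=\pi\lambda a^2\le1$. Integrating in polar coordinates gives
\[
\tau(C)=\frac{2\gamma-1-\log(2\gamma)}{\gamma}\,\lambda\qquad\text{for }\gamma\ge1/2 .
\]
At $\gamma=1$ this is $(1-\log2)\lambda\approx0.31\lambda$. For the models \textsc{dpp1} and \textsc{dpp2} simulated by \citet{bc}, the maximum of $\F(C)$ is $1/16$ and $9/16$ respectively. Our results give a small positive tolerance for the second model and say nothing about the first.

\section{Conclusion}

A sufficiently repulsive DPP can be recovered from its superposition with a positive density of outliers, with no model for their locations. For projection kernels we have found the exact critical proportion of outliers for every list length. In the ranges of Corollary~\ref{cor:stairs}(b) we have also found the minimax rate.

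The independence of the outliers from $\bX$ cannot be dropped in general. Since $DPP(aC)$ is a thinning of $DPP(C)$ for $a<1$, adding $(1-a)\lambda(C)$ suitably dependent points per unit volume turns the first process into the second.

Our results have several limitations. For kernels that are not projections, we only locate the critical density between $\tau(C)$ and $\lambda(C)$, and the lower value is zero when $\F(C)\le1/2$. The lower bound on the rate does not cover models made only of projection kernels. Finally, the constants in Theorem~\ref{thm:upper} come from a compactness argument and are not explicit, and we have not studied the finite-sample behaviour of the estimator.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:generic}}

Take $r$ so large that the $C_i$ are pairwise distinct on $[-r,r]^d$ and that no $D\in\mathcal D$ vanishes identically there. We work in the real space $L^2(S)$, where $S=[0,r]^d$. The map $h\mapsto C[h]$ is continuous in operator norm, so each $\beta_j(C,h)$ is continuous in $h$. We use the standard perturbation theory of isolated eigenvalues of self-adjoint operators \citep[Chapters~II and~VII]{kato}.

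\medskip
\emph{Step 1: property (i).} Let $C$ be one of the kernels, and let $\Pi$ be the inverse Fourier transform of $\1_{\{\F(C)>1/2\}}$. The operator $\Pi[1]$ is trace class and $0\le\Pi[1]\le I$. For a constant weight $h\equiv a\in(0,1)$, computing the trace in an eigenbasis of $C[a]$ gives
\begin{align*}
r^{-d}\sum_j(2\beta_j(C,a)-1)_+&\ge r^{-d}\Tr\big((2C[a]-I)\Pi[1]\big)\\
&=2a\int C(x)\Pi(x)\frac{|S\cap(S+x)|}{|S|}\,\dd x-\Pi(0).
\end{align*}
The function $C\Pi$ is integrable. By dominated convergence and Parseval's identity, the right-hand side tends, uniformly in $a$, to
\[
\int_{\{\F(C)>1/2\}}(2a\F(C)-1)\ge\tau(C)-2(1-a)\lambda(C)
\]
as $r\to\infty$. Thus (i) holds with strict inequality for all large $r$ and all $a$ in a fixed interval $(a_1,1)$. Choose $a$ in this interval so that $1/2$ is not an eigenvalue of any $C_i[a]$. On a small ball $O\subset\mathcal H_r$ around this weight, (i) holds and each $C_i[h]$ has a constant number of large eigenvalues. We shall shrink $O$ finitely many times.

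\medskip
\emph{Step 2: simple eigenvalues.} For $h\in O$ and a real continuous function $u$ on $S$, consider the curve $h_s=he^{2su}$. A dot denotes the derivative at $s=0$. With $A=C[h]$, we have $C[h_s]=e^{su}Ae^{su}$ and $\dot A=uA+Au$.

Choose $h\in O$ so that $A$ has the greatest possible number of distinct large eigenvalues. Suppose that one of them, $\beta$, has an orthonormal eigenbasis $\phi_1,\dots,\phi_p$ with $p\ge2$. The derivatives of the eigenvalue branches issuing from $\beta$ are the eigenvalues of the matrix $(2\beta\int u\phi_j\phi_l)_{j,l}$. If this matrix were scalar for every $u$, we would have $\phi_1^2=\phi_2^2$ and $\phi_1\phi_2=0$ almost everywhere, which is impossible. So $\beta$ splits along some curve, while distinct eigenvalues remain distinct. This contradicts the choice of $h$. Simplicity is an open condition. After shrinking $O$ for each kernel in turn, all large eigenvalues are therefore simple on $O$.

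\medskip
\emph{Step 3: derivatives.} Let $\beta=\beta_j(C,h)$ be a large eigenvalue. After shrinking $O$ again, we can choose a unit eigenfunction $\phi=\phi(h)$ that is continuous on $O$ and differentiable along the curves $h_s$. Differentiating $A\phi=\beta\phi$ gives
\[
(\beta-A)\dot\phi=(\beta+A)(u\phi)-\dot\beta\phi,\qquad\langle\dot\phi,\phi\rangle=0 .
\]
Hence
\begin{equation}\label{eq:deriv}
\dot\beta=2\beta\int u\phi^2,\qquad\dot\phi=T(u\phi),\qquad T=f_\beta(A),
\end{equation}
where $f_\beta(b)=(\beta+b)/(\beta-b)$ for $b\ne\beta$, and $f_\beta(\beta)=0$. The operator $T$ is bounded and self-adjoint. Since $|1+f_\beta|\ge1$ on $[0,1]$, the operator $I+T$ is invertible. Since $f_\beta$ is injective on $[0,1]$, the operators $A$ and $T$ have the same eigenspaces, and $A$ is determined by $T$ and $\beta$.

\medskip
\emph{Step 4: the eigenfunctions generically do not vanish.} We first record a fact about conjugation by signs, which is the familiar ambiguity in the kernel of a DPP \citep{rising}.
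\begin{quote}
$(*)$ Let $C$ and $C'$ be kernels and let $\chi:S\to\{-1,1\}$ be measurable. If $C[h]=\chi C'[h]\chi$, then $\chi$ is almost everywhere constant and $C=C'$ on $[-r,r]^d$.
\end{quote}
Indeed, $C(x-y)=\chi(x)\chi(y)C'(x-y)$ for almost all $(x,y)$. Both kernels are positive near the origin, so $\chi$ is almost everywhere constant on every small ball of $S$. As $S$ is connected and the kernels are continuous, $(*)$ follows.

We claim that the set $O'$ of those $h\in O$ for which $\phi(h)\ne0$ almost everywhere is dense in $O$. By Fatou's lemma along almost everywhere convergent subsequences, $\psi\mapsto|\{\psi\ne0\}|$ is lower semicontinuous on $L^2$. So $h\mapsto|\{\phi(h)\ne0\}|$ is lower semicontinuous on the Baire space $O$, and its points of continuity are dense.

Let $h$ be such a point, and put $U=\{\phi\ne0\}$ and $V=S\setminus U$. As $s\to0$, we have $\phi(h_s)\to\phi$ in $L^2(U)$ and $\phi(h_s)/s\to T(u\phi)$ in $L^2(V)$. Therefore
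\[
|U|=\lim_{s\to0}|\{\phi(h_s)\ne0\}|\ge|U|+|V\cap\{T(u\phi)\ne0\}| .
\]
Thus $T(u\phi)\in L^2(U)$ for every $u$. The functions $u\phi$ are dense in $L^2(U)$, so this subspace is invariant under $T$. It follows that $\chi=\1_U-\1_V$ commutes with $T$, and hence with $A$. By $(*)$, $|V|=0$, which proves the claim. For $h\in O'$, the functions $u\phi$ are dense in $L^2(S)$.

\medskip
\emph{Step 5: property (ii).} Let $\beta'=\beta_{j'}(C',h)$ be a large eigenvalue for another of the kernels, with associated objects $A'$, $\phi'$ and $T'$. Suppose that $\beta=\beta'$ on a nonempty open set $O_1\subset O$. By the first identity in \eqref{eq:deriv}, $\phi(h)^2=\phi'(h)^2$ for all $h\in O_1$. Take $h\in O_1\cap O'$, and write $\phi'=\chi\phi$ with $\chi=\pm1$. Differentiating $\phi(h_s)^2=\phi'(h_s)^2$ in $L^1(S)$ gives
\[
\phi\,T(u\phi)=\chi\phi\,T'(\chi u\phi).
\]
Dividing by $\phi$ and using density, we obtain $T=\chi T'\chi$. Since $\beta=\beta'$, this implies $A=\chi A'\chi$. By $(*)$, $C=C'$ on $[-r,r]^d$, a contradiction. So $\beta\ne\beta'$ on a dense open subset of $O$.

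\medskip
\emph{Step 6: property (iii).} Let $D\in\mathcal D$ and $B=D[h]$, so that $\dot B=uB+Bu$. Suppose that $\langle\phi,B\phi\rangle=0$ on a nonempty open set $O_1\subset O$. Differentiating gives
\[
\langle(I+T)B\phi,u\phi\rangle=0\quad\text{for all }u .
\]
Hence $B\phi=0$ on $O_1\cap O'$, and by continuity on all of $O_1$. Differentiating this new identity gives $B(I+T)(u\phi)=0$ for all $u$. At a point of $O_1\cap O'$ we deduce that $B=0$. Then $D=0$ on $[-r,r]^d$, a contradiction. So $\langle\phi,B\phi\rangle\ne0$ on a dense open subset of $O$.

Steps 5 and 6 produce finitely many dense open subsets of $O$. Their intersection is the required set.\qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: the stochastic error.} Let $\Delta_{n,m}(z)=\widehat G_{n,m}(z;\bZ)-\E_{\theta,\by}\widehat G_{n,m}(z;\bZ)$, which is an entire function of $z$, and let
\[
\xi_n=\sum_{m\in\mathcal M_n}\frac{w_m}{2\pi}\int_0^{2\pi}|\Delta_{n,m}(e^{i\omega})|\,\dd\omega .
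\]
By Cauchy's formula,
\begin{equation}\label{eq:cauchy}
w_m(1-|z|)\,|\Delta_{n,m}(z)|\le\xi_n\qquad\text{for }|z|<1\text{ and }m\in\mathcal M_n .
\end{equation}
For $|z|\le1$, each product in $\widehat G_{n,m}$ has modulus at most $1$, and a point belongs to at most one cell. Adding a point to $\bX$ therefore changes $\widehat G_{n,m}(z;\bZ)$ by at most $2/|\mathcal K_{n,m}|\le2(2r_m)^d/|W_n|$. We apply \eqref{eq:exp} to the real and imaginary parts, with $\nu=\lambda(C_\theta)|W_n|$, and sum over $m$. This gives $\E_{\theta,\by}\xi_n\le c|W_n|^{-1/2}$, uniformly in $\theta$ and $\by$.

By Markov's inequality, it remains to show that, in situations (a) and (b),
\begin{equation}\label{eq:det}
\by\in\mathcal Y_n(\mu(\theta))\ \text{ and }\ \xi_n\le t\quad\Longrightarrow\quad\min_{i\le k}|\widehat\theta_n^{(i)}-\theta|<\delta .
\end{equation}

\medskip
\emph{Step 2: a sequence of counterexamples.} Suppose that no choice of the constants makes \eqref{eq:det} true. Along a sequence $n\to\infty$, we then have parameters $\theta_n^0$, outliers $\by_n\in\mathcal Y_n(\mu(\theta_n^0))$, values $t_n$ and $\delta_n$, and realizations for which \eqref{eq:det} fails. In case (a), $\delta_n=\delta$ and $t_n\to0$. In case (b), $\delta_n\le1$ and $t_n/\delta_n^k\to0$. Write $\theta_n^1,\dots,\theta_n^k$ for the estimates.

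By \eqref{eq:unbiased} and \eqref{eq:cauchy}, $M_n(\theta_n^0)\le\xi_n\le t_n$. So $\theta_n^0$ satisfies the constraints at each of the $k$ steps of \eqref{eq:est}. Consequently $\theta_n^0,\dots,\theta_n^k$ all belong to $\Theta_n$, their mutual distances are at least $\delta_n$, and $\tau(C_{\theta_n^i})\ge\tau(C_{\theta_n^0})$.

Passing to a subsequence, we may assume that $\theta_n^i\to\theta^i$ for each $i$. Then
\begin{equation}\label{eq:order}
\tau(C_{\theta^i})\ge\tau(C_{\theta^0}),\qquad i=1,\dots,k .
\end{equation}
In case (a) the limits are distinct. In case (b), whenever $\theta^i=\theta^l$ with $i\ne l$, we may also assume that $(\theta_n^i-\theta_n^l)/|\theta_n^i-\theta_n^l|$ converges to a unit vector $v_{il}$. Let $\mathcal D$ be the set of the corresponding functions $D_{il}=v_{il}\cdot\nabla_\theta C_{\theta^i}$.

Apply Proposition~\ref{prop:generic} to the distinct kernels among the $C_{\theta^i}$, to $\mathcal D$ and to $\eps=\eta/(2k)$, with $r$ a large integer. The resulting open set contains some $h=h_m$ with $r_m=r$. We fix this $m$, which belongs to $\mathcal M_n$ for large $n$.

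\medskip
\emph{Step 3: limits of the generating functions.} The function $g_n=\widehat G_{n,m}(\cdot\,;\by_n)$ is the generating function of a distribution with mean at most $\mu(\theta_n^0)n^d/\lfloor n/r\rfloor^d$. These distributions are tight. Along a subsequence, they converge to a distribution with generating function $g$ and, by Fatou's lemma, with mean
\begin{equation}\label{eq:mean}
g'(1)\le\big(k\tau(C_{\theta^0})-\eta\big)r^d .
\end{equation}
Put $F_n=G_{C_{\theta_n^0}}(h;\cdot)\,g_n$ and $F=G_{C_{\theta^0}}(h;\cdot)\,g$. The determinant in \eqref{eq:G} is continuous in trace norm, so $F_n\to F$ locally uniformly in the open disc. Since $\theta_n^i\in\Theta_n$, relations \eqref{eq:unbiased} and \eqref{eq:cauchy} give
\begin{equation}\label{eq:small}
w_m(1-|z|)\,|F_n(z)|\le2t_n\qquad\text{for }z\in\mathcal Z_m(\theta_n^i),\ 0\le i\le k .
\end{equation}

\medskip
\emph{Step 4: counting zeros.} Let $\theta^*$ be one of the limits, and let $\mathcal I=\{i\in\{0,\dots,k\}:\theta^i=\theta^*\}$. Let $\beta_j(C_{\theta^*},h)$ be a large eigenvalue, with unit eigenfunction $\phi$, and let $z^*=\zeta(\beta_j(C_{\theta^*},h))$. We claim that $F$ vanishes at $z^*$ to order at least $|\mathcal I|$.

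For $i\in\mathcal I$, the points $z_n^i=\zeta(\beta_j(C_{\theta_n^i},h))$ tend to $z^*$, and $F_n(z_n^i)=O(t_n)$ by \eqref{eq:small}. This proves the claim when $|\mathcal I|=1$. Otherwise we are in case (b). Under $\Hreg$, the map $\theta\mapsto C_\theta[h]$ is continuously differentiable in operator norm, and so is its simple eigenvalue near $\theta^*$. For distinct $i,l\in\mathcal I$, property (iii) gives
\[
\frac{\beta_j(C_{\theta_n^i},h)-\beta_j(C_{\theta_n^l},h)}{|\theta_n^i-\theta_n^l|}\longrightarrow\langle\phi,D_{il}[h]\phi\rangle\ne0 .
\]
Hence $|z_n^i-z_n^l|\ge c'\delta_n$ for some $c'>0$ and all large $n$. Let $\mathcal J\subset\mathcal I$ have $p+1$ elements, so that $p\le k$. Integrating over a small circle around $z^*$, we have
\[
\frac1{2\pi\mathrm i}\oint\frac{F_n(z)\,\dd z}{\prod_{i\in\mathcal J}(z-z_n^i)}=\sum_{i\in\mathcal J}\frac{F_n(z_n^i)}{\prod_{l\in\mathcal J\setminus\{i\}}(z_n^i-z_n^l)}=O(t_n\delta_n^{-p})\longrightarrow0 .
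\]
The left-hand side tends to $F^{(p)}(z^*)/p!$. This holds for all $p<|\mathcal I|$, which proves the claim.

By property (ii), $G_{C_{\theta^0}}(h;\cdot)$ has a simple zero at $z^*$ if $0\in\mathcal I$, and does not vanish there otherwise. So $g$ vanishes at $z^*$ to order at least $|\mathcal I\setminus\{0\}|$. Again by (ii), different pairs $(\theta^*,j)$ give different points $z^*$. Proposition~\ref{prop:blaschke}, property (i) and \eqref{eq:order} now yield
\[
g'(1)\ge\sum_{i=1}^k\sum_j\big(2\beta_j(C_{\theta^i},h)-1\big)_+\ge\big(k\tau(C_{\theta^0})-\eta/2\big)r^d .
\]
This contradicts \eqref{eq:mean}.\qed

\subsection*{Proof of Proposition~\ref{prop:tv}}

We realize the superposition as a single marked DPP. The marks are chosen so that the likelihood depends on $\omega$ only at order $\eps^k$.

\medskip
\emph{Step 1: a marked process.} Let $K$ be the operator on the complex space $L^2(W_n)$ with integral kernel $C(x-y)$, so that $0\le K\le\gamma I$. Let $(e_l)_{l\in\Z/k\Z}$ be the standard basis of $\mathbb C^k$, let $\Sigma e_l=e_{l+1}$, and put
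\[
A_\omega=\tfrac12\big(e^{i\omega}\Sigma+e^{-i\omega}\Sigma^{-1}\big).
\]
This matrix is Hermitian, with eigenvalues $\cos(\omega+2\pi j/k)$, $0\le j<k$. The operator $K_{\eps,\omega}=K\otimes(I+\eps A_\omega)$ is nonnegative and trace class, with norm at most $\gamma(1+\eps_0)<1$. It defines a DPP on $W_n\times\Z/k\Z$, whose law we denote by $\widetilde P_{\eps,\omega}$. For a bounded function $f$ on $W_n$, the expectation of $\prod_{(x,l)}(1-f(x))$ under this law is
\[
\det\big(I-fK\otimes(I+\eps A_\omega)\big)=\prod_{j=0}^{k-1}\det\Big(I-\big(1+\eps\cos(\omega+2\pi j/k)\big)fK\Big).
\]
Erasing the marks therefore gives $P_{\eps,\omega}$. It suffices to bound $d_{\mathrm{TV}}(\widetilde P_{\eps,\omega},\widetilde P_{\eps,0})$.

\medskip
\emph{Step 2: its likelihood.} The density of $\widetilde P_{\eps,\omega}$ with respect to the unit rate Poisson process is proportional to $\det[L](\bx)$ \citep{macchi,lmr}. Here $[L](\bx)$ is the matrix of the integral kernel of $L=K_{\eps,\omega}(I-K_{\eps,\omega})^{-1}$ at the points of $\bx$. With $L_0=K(I-K)^{-1}$, we have
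\[
L=(L_0^{1/2}\otimes I)(I+Q)(L_0^{1/2}\otimes I),\qquad Q=\sum_{p\ge1}\eps^p\,K^{p-1}(I-K)^{-p}\otimes A_\omega^p ,
\]
as can be checked in a common eigenbasis. The series also converges for complex $\eps$ with $|\eps|<1-\gamma$. For $|\eps|\le\eps_0$ we have $\|Q\|\le\sum_{p\ge1}4^{-p}=1/3$.

Let $C(x-y)=\sum_j\beta_j\phi_j(x)\phi_j(y)$ be the real Mercer expansion on the closure of $W_n$, and put $\psi_x=\sum_j\sqrt{\beta_j/(1-\beta_j)}\,\phi_j(x)\phi_j\in L^2(W_n)$. The integral kernel of $L$ is
\[
L\big((x,l),(y,l')\big)=\langle\psi_x\otimes e_l,(I+Q)\,\psi_y\otimes e_{l'}\rangle .
\]
For a finite marked configuration $\bx$, let $V_\bx$ be the span of the vectors $\psi_x\otimes e_l$, $(x,l)\in\bx$, and let $\Gamma(\bx)$ be their Gram determinant. Neither depends on $(\eps,\omega)$. Let $Q_\bx$ be the compression of $Q$ to $V_\bx$. Then
\[
\det[L](\bx)=\Gamma(\bx)\,e^{\ell_{\eps,\omega}(\bx)},\qquad\ell_{\eps,\omega}(\bx)=\Tr\log(I+Q_\bx),
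\]
where the logarithm is defined by its power series. Both sides of the first identity vanish if the vectors are linearly dependent. The function $\ell_{\eps,\omega}(\bx)$ is holomorphic in $\eps$ on $|\eps|\le\eps_0$. It vanishes at $\eps=0$ and is real for real $\eps$.

\medskip
\emph{Step 3: bounded increments.} Let $\bx'$ be obtained by adding one point to $\bx$. If $V_{\bx'}=V_\bx$, then $\ell_{\eps,\omega}$ is unchanged. Otherwise $V_{\bx'}=V_\bx\oplus\mathbb Ce$ for a unit vector $e$ orthogonal to $V_\bx$, and Cramer's rule gives
\[
\exp\big(\ell_{\eps,\omega}(\bx)-\ell_{\eps,\omega}(\bx')\big)=\langle e,(I+Q_{\bx'})^{-1}e\rangle .
\]
Since $\|Q\|\le1/3$, the right-hand side is within $1/2$ of $1$. By continuity from $\eps=0$, the exponent is its principal logarithm. In both cases,
\begin{equation}\label{eq:incr}
|\ell_{\eps,\omega}(\bx')-\ell_{\eps,\omega}(\bx)|\le\log2<1\qquad\text{for complex }|\eps|\le\eps_0 .
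\end{equation}

\medskip
\emph{Step 4: cancellation up to order $k$.} The coefficient of $\eps^p$ in $\ell_{\eps,\omega}(\bx)$ is a trigonometric polynomial in $\omega$ of degree at most $p$. Define the unitary matrix $U$ by $Ue_l=e^{2i\pi l/k}e_l$. Then $UA_\omega U^{-1}=A_{\omega+2\pi/k}$, and $I\otimes U$ preserves $V_\bx$. Hence $\ell_{\eps,\omega}(\bx)$ has period $2\pi/k$ in $\omega$. A trigonometric polynomial with this period and with degree less than $k$ is constant. So
\[
\Lambda(\bx)=\ell_{\eps,\omega}(\bx)-\ell_{\eps,0}(\bx)
\]
vanishes to order at least $k$ at $\eps=0$. By \eqref{eq:incr} and the Schwarz lemma,
\[
|\Lambda(\bx')-\Lambda(\bx)|\le\kappa,\qquad\kappa=2(|\eps|/\eps_0)^k .
\]

\medskip
\emph{Step 5: conclusion.} Let $\eps\in(0,\eps_0]$, and take expectations under $\widetilde P_{\eps,0}$. The mean number of points is $\nu\le2k\lambda(C)|W_n|$. With $\bar\Lambda=\Lambda-\E\Lambda$, the density of $\widetilde P_{\eps,\omega}$ with respect to $\widetilde P_{\eps,0}$ is $e^{\bar\Lambda}/\E e^{\bar\Lambda}$. Jensen's inequality gives $\E e^{\bar\Lambda}\ge1$, so
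\[
d_{\mathrm{TV}}(\widetilde P_{\eps,\omega},\widetilde P_{\eps,0})\le\tfrac12\E\big|e^{\bar\Lambda}-\E e^{\bar\Lambda}\big|\le\E\big|e^{\bar\Lambda}-1\big|\le\E\big(e^{|\bar\Lambda|}-1\big).
\]
Put $b=32\kappa\sqrt{1+\nu}$. If $b\le1$, convexity and \eqref{eq:exp} bound the last expression by $b\E(e^{|\bar\Lambda|/b}-1)\le6b$. If $b>1$, the distance is trivially at most $6b$. This is the stated bound.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Say that a list \emph{hits} a number if one of its elements is at distance less than $\delta$ from it, with $\delta=\delta_n$ in (b). In both parts the outliers are a superposition $\bY$ of independent stationary DPPs, independent of $\bX$, with total intensity at most $\mu(\theta)-\eta/2$. The variance of $N(\bY\cap W_n)$ is at most its mean, so $\bY\cap W_n\in\mathcal Y_n(\mu(\theta))$ with probability tending to one. By conditioning on $\bY$, the probability of missing $\lambda(C_\theta)$ is at most the supremum in the definition of $\mathcal R_n$, plus a term $o(1)$ that does not depend on the list.

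(a) The set of intensities is bounded and infinite. We can thus choose $\theta_0,\dots,\theta_k$ whose intensities $\lambda_0,\dots,\lambda_k$ are distinct and within $\eta/(2k)$ of each other. Let $2\delta$ be the smallest gap between them. Let $\bZ$ be the superposition of independent processes $\bX_i\sim DPP(C_{\theta_i})$. For each $i$, we can view $\bZ$ as $\bX_i$ with outliers of intensity at most $k\lambda_i+\eta/2$. A list of length $k$ hits at most $k$ of the $k+1$ intensities. One of them is therefore missed with probability at least $1/(k+1)$.

(b) Let $C$ be as in $\Hmult$, so that $\F(C)\le1/a_0<1$, and put $\lambda=\lambda(C)$. Fix an integer $H>J$. Let $\eps_n=2H\delta_n/\lambda$, and choose $\omega_q$ with $\cos\omega_q=q/H$ for $q=1,\dots,H$. Under $P_{\eps_n,\omega_q}$, the component $j=0$ is a DPP with intensity $\lambda_q=\lambda+2q\delta_n$, which belongs to the model for large $n$. The other components are outliers with intensity at most $(k-1)(1+\eps_n)\lambda$, which is at most $(k-1)\lambda_q+\eta/2$ for large $n$.

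A list of length $J$ hits at most $J$ of the numbers $\lambda_1,\dots,\lambda_H$. So for some $q$, it hits $\lambda_q$ with probability at most $J/H$ under $P_{\eps_n,0}$. Since $\eps_n^k\sqrt{|W_n|}\to0$, Proposition~\ref{prop:tv} shows that this probability is at most $J/H+o(1)$ under $P_{\eps_n,\omega_q}$. Hence $\liminf_n\mathcal R_n(J,\delta_n,\mu)\ge1-J/H$, and we let $H\to\infty$.\qed

\end{document}
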